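# Certifying Fusion Systems under the Fine Partition Assumption: Oracle Complexity Is Linear in the Sensor Dimension for One Parameter and Stretched-Exponential for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-sensor fusion detectors are certified against physical transformations by querying a simulator. Huang et al. make such certificates sound with a *fine partition assumption*: on each small polytope of parameters, the largest distortion of each sensor occurs between two vertices. We study the worst-case number of simulator calls that a tight certificate needs under this assumption alone.

Let $d$ be the sensor dimension and $b$ the bit precision of the attack parameters. Let $R$ be the total distortion and $\varepsilon\le R/2$ the certification margin, both in units of the smoothing noise. For one parameter, $O(bdR^2/\varepsilon^2)$ calls suffice. This is optimal up to a factor $O(\log^3(R/\varepsilon))$ when $\varepsilon\le R/6$ and $d,b$ exceed polylogarithmic thresholds. For two or more parameters, every randomized certifier needs $2^{\Omega(\min\{b,\,d^{1/4}\})}$ calls, even for a linear threshold detector and $\varepsilon=R/3$. Both lower bounds use piecewise constant transformations. For two parameters we also show that $b^2\,2^{O(\sqrt d\,\log d\,\log(R/\varepsilon))}$ calls suffice. The exact exponent, between $1/4$ and $1/2$, remains open.

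## 1 Introduction

An autonomous vehicle should keep detecting the car ahead when that car turns or brakes. Such motions change the camera image and the LiDAR point cloud in ways that have no usable formula. A certifier can only ask a simulator to render the scene at chosen parameters, and must then conclude something about the parameters it did not render.

COMMIT, by Huang, Chu, Li, Xu and Li [1], does this for fusion detectors. It applies median smoothing [4], renders a uniform grid, and controls the gaps with the fine partition assumption. It certifies rotation and shifting separately, and its theory allows several parameters at once. However, the analysis does not say how much rendering makes the certificate tight. This leaves a basic question:

> *Does the fine partition assumption make black-box semantic certification efficient?*

There are three obstacles.

1. **No modulus of continuity.** The assumption allows jumps, so refining a grid need not reduce its interpolation error.
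2. **High-dimensional inputs.** A volume argument bounds the number of distinguishable renderings only exponentially in the sensor dimension.
3. **Interacting parameters.** A transformation can be simple along every line and still be complicated on a square.

We show that the worst-case answer is yes for one parameter and no for two.

**Technical Contributions.** All results are under the fine partition assumption, for attacks with $b$-bit parameters.

- For one parameter, adaptive splitting needs a number of calls linear in $b$ and $d$. In the range stated in Theorem 3.3, no certifier does better by more than a factor $O(\log^3(R/\varepsilon))$. Nonadaptive grids need $\Omega(2^b)$ calls.
- For two or more parameters and $\varepsilon\le R/3$, no certifier uses a number of calls polynomial in $b$ and $d$ (Theorem 3.4). This holds even with complete knowledge of the detector and unlimited computation.
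- For two parameters and fixed $R/\varepsilon$, the number of calls is nevertheless subexponential in $d$ (Theorem 3.6). The main ingredient is a polynomial bound on the fractional chromatic number, in terms of the clique number, for graphs on a triangle whose independent sets are closed under convex hulls.

These are worst-case results, and they make no claim about a particular simulator.

## 2 Related Work

**Certified robustness against semantic transformations.** Gaussian smoothing certifies classifiers [2, 3] and detectors [4] against $\ell_2$ perturbations. Extensions to semantic attacks use an explicit formula for the transformation [5, 6] or a learned surrogate [7]. Relaxation methods also use explicit formulas [8]. Pei et al. [9] count the critical parameter values of specific image transformations. Our model and assumption come from [1], which is the closest work.

**Curves with increasing chords.** For one parameter, the assumption is the *increasing chord property* studied by Larman and McMullen [10] and Rote [11], without continuity. The length of such a curve is at most $d^{O(d)}$ times its diameter [12]; see also [13]. These bounds do not yield polynomial certification, so we bound sums of squared increments instead.

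**Geometric tools.** We use a theorem of Matoušek and Valtr [14] on covering planar sets by convex sets, and the standard rank bound for nearly diagonal matrices [15]. The hard instances draw on the Lévy–Ciesielski expansion of Brownian motion, random nearly orthogonal vectors [16], and polygon hierarchies in the style of Dobkin and Kirkpatrick [17]. Our search over columns is similar in spirit to that of Goldberg and Marmolejo-Cossío [18] for learning convex partitions.

## 3 Oracle Complexity of Semantic Certification

### 3.1 Threat Model and Certification Goal

**Notation.** We divide the image by $\sigma_x$ and the point cloud by $\sigma_p$, so the anisotropic noise of [1] becomes a standard Gaussian vector $\xi$. Let $d\ge2$ be the larger of the two sensor dimensions. Norms are Euclidean, and $\Phi$ is the standard normal distribution function. For a confidence function $g$ and a threshold $\eta\in(0,1]$, put
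$$\pi(x)=\Pr[g(x+\xi)\ge\eta].$$
The median-smoothed confidence at $x$ is at least $\eta$ exactly when $\pi(x)\ge1/2$.

**Threat model.** Fix a scene. The transformation $T=(T_x,T_p)$ maps a parameter $z\in\mathcal Z=[0,1]^m$ to the two sensor inputs. The adversary chooses any $z$ in $\mathcal Z_b=\mathcal Z\cap2^{-b}\mathbb Z^m$, where $b\geq1$.

**Assumption 3.1 (fine partition [1]).** For each sensor $s$ and each polytope $P\subseteq\mathcal Z$ of any dimension, with vertex set $V$,
$$\operatorname{diam}T_s(P)=\operatorname{diam}T_s(V).$$

In [1] this is imposed on polytopes smaller than a threshold $\tau$. Our $\mathcal Z$ is one such box, rescaled, and a larger range is handled box by box. Any two points of $\operatorname{conv}A$ lie in a polytope with vertices in $A$. Hence
$$\operatorname{diam}T_s(\operatorname{conv}A)=\operatorname{diam}T_s(A)\qquad\text{for all }A\subseteq\mathcal Z.\tag{1}$$
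Let $R$ be an upper bound on $\operatorname{diam}T_s(\mathcal Z)$ for both sensors. It can be read off the corners of $\mathcal Z$.

**Certification goal.** An *$\varepsilon$-certifier* knows $g$, has unlimited computation, and queries $T$ adaptively at any points of $\mathcal Z$. For every admissible $T$, it must do the following with probability at least $2/3$:

- (Soundness) reject if $\pi(T(z))<1/2$ for some $z\in\mathcal Z_b$;
- (Tightness) accept if $\pi(T(z))\ge\Phi(\varepsilon)$ for all $z\in\mathcal Z$.

Let $Q_m$ be the expected number of queries of the best $\varepsilon$-certifier, in the worst case over $g$ and $T$. Our upper bounds are deterministic.

### 3.2 Certification from Anchors

A set of queried parameters is a set of *$\varepsilon$-anchors* if every $z\in\mathcal Z_b$ has an anchor $\alpha$ with $\|T(z)-T(\alpha)\|\le\varepsilon$. Gaussian smoothing guarantees that $\Phi^{-1}\circ\pi$ is 1-Lipschitz, unless $\pi$ is identically 0 or 1 [2, 3]. We therefore obtain an $\varepsilon$-certifier by accepting exactly when $\pi(T(\alpha))\ge\Phi(\varepsilon)$ at every anchor.

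**Remark 3.2.** Anchors do not depend on the detector, and they also serve IoU certification. By [4], each median-smoothed box coordinate at $T(z)$ lies between its $\Phi(-\varepsilon)$- and $\Phi(\varepsilon)$-percentiles at $T(\alpha)$. These intervals are the input to the IoU bound of [1].

### 3.3 Near-Optimal Certification for One Parameter

**Theorem 3.3.** *Under Assumption 3.1 with $m=1$, the following hold.*

1. *A set of $\varepsilon$-anchors can be found with at most $2+4bdR^2/\varepsilon^2$ queries.*
2. *Suppose $\varepsilon\le R/6$, $d\ge145\log_2^3(R/\varepsilon)$ and $b\ge2\log_2(dR^2/\varepsilon^2)$. Then, for an absolute constant $c>0$,*
$$Q_1\ge\frac{c\,b\,d\,R^2}{\varepsilon^2\log^3(R/\varepsilon)}.$$
3. *If $d\ge3$ and $\varepsilon<R/2$, every nonadaptive $\varepsilon$-certifier needs at least $2^b/3$ expected queries in the worst case.*

*Proof Sketch.* The Gram matrix of successive increments has bounded row sums and rank at most $d$. So few intervals need splitting at any one depth. For the lower bound, we compress the Hilbert-space curve of Brownian motion into few dimensions while preserving increasing chords, and hide a failure at one of its many steps. Appendix A gives the details.

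### 3.4 A Superpolynomial Lower Bound for Two Parameters

**Theorem 3.4.** *Let $m\ge2$, $\varepsilon\le R/3$ and*
$$h=\left\lfloor\min\{b/2,\ (d/184)^{1/4}\}\right\rfloor\ge1.$$
*Then $Q_m\ge2^h/6$, even when $g$ is a linear threshold function. Moreover, some $T$ satisfying Assumption 3.1 takes $2^h$ values on $\mathcal Z_b$ that are pairwise more than $R/2$ apart.*

**Remark 3.5.** The transformation, constructed in Appendix B, is constant on convex cells cut out by tangents to a parabola. It satisfies the assumption on all polytopes, and hence for every threshold $\tau$.

### 3.5 Subexponential Certification for Two Parameters

A volume argument allows $2^{\Theta(d)}$ distinguishable inputs. The assumption rules this out.

**Theorem 3.6.** *Under Assumption 3.1 with $m=2$ and $\varepsilon\le R/2$, a set of at most*
$$2^{O(\sqrt d\,\log d\,\log(R/\varepsilon))}$$
*$\varepsilon$-anchors can be found with $b^2\,2^{O(\sqrt d\,\log d\,\log(R/\varepsilon))}$ queries, all in $\mathcal Z_{2b+2}$.*

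The proof rests on a lemma of plane geometry.

**Lemma 3.7.** *Let $G$ be a graph whose vertex set is an open triangle $\Delta\subset\mathbb R^2$. Suppose that cliques have at most $\omega$ vertices and that the convex hull of every independent set is independent. Then every finitely supported probability measure on $\Delta$ gives mass at least $c\,\omega^{-14}$ to some independent set, where $c>0$ is an absolute constant.*

**Remark 3.8.** The shape of the domain matters. On a closed disc, any graph with edges only between boundary points has the convex hull property, so no such bound holds there.

*Proof Sketch of Theorem 3.6.* Within a triangle of parameters, join two points when their renderings are within a factor $1-\Theta(d^{-1/2})$ of being diametral. This graph has clique number $O(d)$, and (1) gives the convex hull property. Lemma 3.7 and the nerve theorem then cover the triangle by $d^{O(1)}$ segments and triangles of smaller distortion. We iterate $O(\sqrt d\log(R/\varepsilon))$ times. A binary search over columns turns the resulting packing bound into an algorithm. Appendix C gives the details.

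## 4 Conclusion

Under the fine partition assumption alone, one semantic parameter can be certified with a number of simulator calls linear in the sensor dimension. For two parameters, fixed $R/\varepsilon\ge3$ and $d^{1/4}\le b\le\operatorname{poly}(d)$,
$$2^{\Omega(d^{1/4})}\le Q_2\le2^{O(\sqrt d\log d)}.$$
Polynomial worst-case certification of joint transformations therefore needs further information about the simulator.

We leave three questions open: the exact exponent for $m=2$, a subexponential upper bound for $m\ge3$, and whether Theorem 3.4 holds for continuous transformations.

---

# Appendices

- Appendix A treats one parameter.
- Appendix B proves the lower bound for two or more parameters.
- Appendix C proves the geometric lemma and the upper bound for two parameters.

In the lower bounds only the sensor of dimension $d$ varies. We hold the other constant and omit it from the notation.

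## A Proof of Theorem 3.3: One Parameter

### A.1 The Upper Bound

A sequence $x_0,\dots,x_n$ has *increasing chords* if $\|x_j-x_k\|\le\|x_i-x_l\|$ whenever $i\le j\le k\le l$. For $m=1$, Assumption 3.1 says exactly that the values of each $T_s$, listed in parameter order, have this property.

**Lemma A.1.** *If $x_0,\dots,x_n\in\mathbb R^d$ has increasing chords and diameter at most $R$, then $\sum_i\|x_i-x_{i-1}\|^2\le2dR^2$.*

*Proof.* Put $v_i=x_i-x_{i-1}$ and $D_{i,j}=\|x_i-x_j\|^2$. For $j>i$,
$$2\langle v_i,v_j\rangle=(D_{i-1,j}-D_{i-1,j-1})-(D_{i,j}-D_{i,j-1}).$$
Both brackets are nonnegative and telescope in $j$. Hence $\sum_{j>i}|\langle v_i,v_j\rangle|\le R^2-\|v_i\|^2/2$. Reversing the sequence gives the same bound for $j<i$.

So the Gram matrix of the $v_i$ has absolute row sums at most $2R^2$, and its eigenvalues are at most $2R^2$. Its rank is at most $d$, which bounds its trace by $2dR^2$. ∎

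*Proof of part 1.* Query $0$ and $1$. Bisect a dyadic interval $[u,v]$ whenever $v-u>2^{-b}$ and $\|T(u)-T(v)\|>\varepsilon$. By Lemma A.1, applied to both sensors, at most $4dR^2/\varepsilon^2$ intervals are bisected at each of the $b$ depths.

Every unqueried $z\in\mathcal Z_b$ lies in a final interval with $\|T(u)-T(v)\|\le\varepsilon$. Assumption 3.1, applied to both sensors, gives $\|T(z)-T(u)\|\le\varepsilon$. ∎

### A.2 Two Lemmas for the Lower Bounds

**Lemma A.2.** *Let $e$ be a unit vector and $g(x)=\mathbf 1\{\langle e,x\rangle\le\varepsilon\}$. Let $T,T'$ be admissible transformations that agree outside a set $A$. Suppose that $T$ takes values in $e^\perp$ and that $\langle e,T'(z)\rangle>\varepsilon$ for some $z\in\mathcal Z_b$. Then every $\varepsilon$-certifier, run on $T$, queries a point of $A$ with probability at least $1/3$.*

*Proof.* Here $\pi(x)=\Phi(\varepsilon-\langle e,x\rangle)$. So $T$ is accepted with probability at least $2/3$, and $T'$ with probability at most $1/3$. With the same random bits, the two runs coincide unless $A$ is queried. ∎

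Call a sequence of unit vectors *monotone* if its inner products are nonnegative and $\langle x_i,x_j\rangle$ does not increase as $j$ moves away from $i$. Such a sequence has increasing chords and diameter at most $\sqrt2$.

**Lemma A.3.** *Let $n=2^L$ with $L\ge1$. There is a monotone sequence of $n+1$ unit vectors in $\mathbb R^{18L^3}$ whose consecutive inner products equal $1-1/n$.*

*Proof.* For a dyadic interval $I\subseteq[0,1]$ of length $2^{-k}$, $0\le k<L$, let $\Lambda_I(t)$ be the integral over $[0,t]$ of the $L^2$-normalized Haar function of $I$. It vanishes outside the interior of $I$, has maximum $|I|^{1/2}/2$, and is $|I|^{-1/2}$-Lipschitz. For $s,t\in\{0,1/n,\dots,1\}$, Parseval's identity gives
$$\min(s,t)=st+\sum_I\Lambda_I(s)\Lambda_I(t).$$

Let $p=8L^2$, and draw independent uniform vectors $\zeta_I\in\{\pm p^{-1/2}\}^p$. Define
$$B(t)=\Big(t,\ \Big(\sum_{|I|=2^{-k}}\Lambda_I(t)\zeta_I\Big)_{0\le k<L}\Big),\qquad u(t)=\big(B(t),\,B(1)-B(t)\big).$$
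The dimension is $2(1+pL)\le18L^3$, and
$$\langle u(s),u(t)\rangle=1-|s-t|+2E(s,t),\qquad E(s,t)=\sum_{\substack{I\ne J\\|I|=|J|}}\Lambda_I(s)\Lambda_J(t)\langle\zeta_I,\zeta_J\rangle.$$
The error $E(s,t)$ vanishes if $|s-t|\le1/n$, and also if $s\in\{0,1\}$. So the vectors have unit norm, their consecutive inner products are $1-1/n$, and $\langle u(0),u(1)\rangle=0$.

Each scale contributes at most one term to $E(s,t+1/n)-E(s,t)$, with coefficient at most $1/(2n)$ in absolute value. This difference is thus a sum of at most $pL$ independent signs with weights at most $1/(2np)$. By Hoeffding's inequality, its absolute value exceeds $1/(2n)$ with probability at most $2\exp(-p/(2L))=2\exp(-4L)$.

There are at most $2\cdot4^L$ pairs $(s,t)$, so some choice of the $\zeta_I$ avoids all these events. For that choice, $\langle u(s),u(t)\rangle$ does not increase as $t$ moves away from $s$. By symmetry, all inner products are then at least $\langle u(0),u(1)\rangle=0$. ∎

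### A.3 The Lower Bounds

*Proof of part 2.* Let $L=\lfloor\log_2(R^2/(16\varepsilon^2))\rfloor\ge1$ and $n=2^L$. Fix a unit vector $e$. Place $\lfloor(d-1)/(18L^3)\rfloor\ge1$ copies of the sequence of Lemma A.3 in orthogonal subspaces of $e^\perp$, and concatenate them. The result is a monotone sequence $x_0,\dots,x_N$ with $\|x_j-x_{j-1}\|^2\ge2/n$ and
$$\frac{c'dR^2}{\varepsilon^2\log^3(R/\varepsilon)}\le N\le\frac{dR^2}{12\varepsilon^2},$$
where $c'>0$ is absolute.

**Inserting a failure.** For $1\le j\le N$ put
$$y_j=\tfrac12(x_{j-1}+x_j)+\tfrac12\|x_j-x_{j-1}\|\,e.$$
This is a unit vector, and $\langle y_j,x_i\rangle$ is the average of $\langle x_{j-1},x_i\rangle$ and $\langle x_j,x_i\rangle$. So inserting $y_j$ between $x_{j-1}$ and $x_j$ keeps the sequence monotone. Now multiply all vectors by $R/\sqrt2$. The diameters become at most $R$, and $\langle e,y_j\rangle\ge R/(2\sqrt n)\ge2\varepsilon$.

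**Hiding its position.** Let $w=\lfloor2^b/N\rfloor$. The hypothesis on $b$ gives $w\ge6\cdot2^{b/2}$. Choose $J_j$ uniformly from $\{(j-1)w+1,\dots,jw\}$, independently for each $j$. Set
$$T(z)=x_{k(z)},\qquad k(z)=\#\{j:J_j\le2^bz\}.$$
Then $T$ is admissible, and it remains so if its value at the single point $J_j2^{-b}$ is changed to $y_j$. By Lemma A.2, the certifier queries that point with probability at least $1/3$.

Call $((j-1)w2^{-b},\,jw2^{-b}]$ window $j$. Fix the certifier's random bits and all $J_i$ with $i\ne j$. Answers outside window $j$ do not depend on $J_j$, and each query inside it has at most two possible answers. Over all values of $J_j$, fewer than $2^q$ points can therefore occur among the first $q$ queries to this window.

For $q=\lfloor\log_2(w/6)\rfloor$, those queries find $J_j2^{-b}$ with probability at most $1/6$. So window $j$ receives at least $q+1\ge b/2$ queries with probability at least $1/6$. Summing over the windows gives $Q_1\ge Nb/12$. ∎

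*Proof of part 3.* Use the same construction with $N=1$ and orthonormal $x_0,x_1\in e^\perp$. After scaling, $\langle e,y_1\rangle=R/2>\varepsilon$. Lemma A.2 applies to each of the $2^b$ values of $J_1$. A nonadaptive certifier must therefore query each of these $2^b$ points with probability at least $1/3$. ∎

## B Proof of Theorem 3.4: The Lower Bound for Two Parameters

Property (1) is preserved when $T$ is composed with a coordinate projection of the parameters. So it suffices to treat $m=2$.

**Labels.** For $0<i<2^h$, the label $t=i/2^h$ has *height* $k(t)=1+\nu_2(i)\in\{1,\dots,h\}$, where $\nu_2(i)$ is the exponent of 2 in $i$. An extra label $*$ has height 0. Define the half-planes
$$H_t=\{(u,v):2tu-t^2>v\}=\{(u,v):(u-t)^2<u^2-v\}.$$

For a fixed $z$, the real numbers $t$ with $z\in H_t$ form an interval. Between two labels of equal height there is a label of greater height. So among the labels $t$ with $z\in H_t$, if there are any, exactly one is highest. Call it $\lambda(z)$, and put $\lambda(z)=*$ if there are none. Two facts follow.

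- **(a)** Each cell $\lambda^{-1}(a)$ is convex. The cell of $t$ is $H_t$ with all higher half-planes removed, and the cell of $*$ is the complement of all the half-planes.
- **(b)** If a point of a polytope has label $t\ne*$, then some vertex has label $t$ or a higher label. Indeed, some vertex lies in $H_t$.

**Values.** For each label $a$ choose a unit vector $\zeta_a$. Labels of different heights use orthogonal subspaces, and distinct labels of equal height satisfy
$$|\langle\zeta_a,\zeta_{a'}\rangle|\le\frac1{8h}.$$
Dimension $180h^3$ suffices for each positive height. A pair of normalized random sign vectors violates the bound with probability at most $2\exp(-180h/128)\le2\cdot4^{-h}$, and there are at most $4^h/8$ pairs.

Take orthonormal vectors $f_0,\dots,f_h,e$ orthogonal to all the $\zeta_a$. The total dimension is at most $184h^4\le d$. For a label $a$ of height $k$, put
$$x_a=f_0+\dots+f_{k-1}+\tfrac12f_k+\sqrt{h+k}\;\zeta_a,\qquad w_k=2h+2k-\tfrac12.$$
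If $a'$ has height $k'<k$, then
$$\|x_a-x_{a'}\|^2=\left(k-k'-\tfrac12\right)+(h+k)+(h+k')=w_k.\tag{2}$$
If $a'\ne a$ also has height $k$, then
$$\|x_a-x_{a'}\|^2=2(h+k)(1-\langle\zeta_a,\zeta_{a'}\rangle)\in[w_k,\,w_k+1].\tag{3}$$
Define $T(z)=R\,x_{\lambda(z)}/\sqrt{5h}$. By (2) and (3), the distance between distinct values lies in $[R\sqrt{2/5},\,R]$.

**Verifying the assumption.** Let $P$ be a polytope. If all its vertices have the same label, then $T$ is constant on $P$ by (a). Otherwise let $k$ be the greatest height at a vertex. Some vertex of height $k$ and some other vertex have different labels. By (2) and (3), their squared distance before scaling is at least $w_k$.

By (b), every label occurring in $P$ has height at most $k$, and those of height $k$ occur at vertices. Take two points of $P$ with different labels. There are three cases.

- If both have height $k$, their two values are also attained at vertices.
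- If their heights differ, their squared distance is at most $w_k$, by (2).
- If both have height $k'<k$, their squared distance is at most $w_{k'}+1<w_k$, by (3).

Hence Assumption 3.1 holds.

**Counting queries.** The point $(t,\,t^2-4^{-h})$ belongs to $\mathcal Z_b$, because $b\ge2h$. It lies in $H_t$ and in the half-plane of no other label, so its label is $t$. The point $(0,1)$ has label $*$. Thus all $2^h$ values occur on $\mathcal Z_b$.

For each of the $2^{h-1}$ labels $t$ of height 1, define $T^t$ by replacing $\zeta_t$ with $e$. Relations (2) and (3) still hold, so $T^t$ is admissible. It differs from $T$ only on the cell of $t$, where $\langle e,T^t\rangle>R/\sqrt5>\varepsilon$.

By Lemma A.2, a certifier run on $T$ queries each of these cells with probability at least $1/3$. The cells are disjoint, so the expected number of queries is at least $2^{h-1}/3$. ∎

## C Proof of Theorem 3.6: The Upper Bound for Two Parameters

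We use Helly's theorem and three other known results.

- **Matoušek–Valtr [14].** Let $S\subseteq\mathbb R^2$. Suppose that among any $n$ points of $S$, some two span a segment contained in $S$. Suppose also that $\mathbb R^2\setminus S$ has no path component consisting of a single point. Then $S$ is a union of $O(n^4)$ convex sets.
- **Ramsey's theorem, with the Erdős–Szekeres bound.** A graph on $\binom{\omega+2}{2}$ vertices has an independent triple or a clique of size $\omega+1$.
- **The nerve theorem.** A finite union of compact convex sets is homotopy equivalent to the nerve of the family.

### C.1 Proof of Lemma 3.7

**Step 1: points on a line.** *Any finite collinear set in $\Delta$ splits into at most $\omega$ independent groups.*

Scan the points in order. Start a new group whenever the current point is adjacent to the first point of the current group. Each group is independent, because it lies in the convex hull of its nonadjacent endpoints.

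The segment between the first points of any two groups contains an adjacent pair. So its endpoints are adjacent too. The first points thus form a clique, and there are at most $\omega$ groups.

**Step 2: points on a convex polygon.** *Let $\mu$ be a finitely supported probability measure on the boundary of a compact convex polygon $P\subset\Delta$. The largest mass $\alpha$ of an independent set is $\Omega(\omega^{-9})$.*

Let $r=\binom{\omega+2}{2}\le3\omega^2$. By Step 1, every line has mass at most $\omega\alpha$. We may assume $\omega\alpha\le1/(100r)$, since otherwise we are done. In particular, $P$ is nondegenerate.

For each side of $\Delta$, remove the face of $P$ nearest to the line of that side. At most three boundary arcs remain, and one has mass at least $1/4$. Choose affine coordinates in which
$$\Delta=\{(u,v):u>0,\ v>0,\ u+v<1\}$$
and this arc faces the origin. Its closure is then the graph of a convex, decreasing, piecewise linear function $f$. We identify points of the arc with their first coordinates.

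Atoms have mass at most $1/(100r)$. So we can choose $t_0<\dots<t_r$ in the domain of $f$ such that every $I_i=(t_{i-1},t_i]$ has mass at least $1/(5r)$.

Choose a supporting line of $f$ with nonpositive slope at each $t_i$, and let $\varphi$ be the maximum of these lines. Then $\varphi$ is convex, agrees with $f$ at each $t_i$, and has at most two linear pieces on each $I_i$. On $[t_0,t_r]$ we have $f(t_r)\le\varphi\le f$, so the *probe*
$$y(u)=(u,\varphi(u))$$
lies in $\Delta$.

Let $a<i<c$, and take $u_a\in I_a$, $u\in I_i$ and $u_c\in I_c$. We claim that
$$(u,f(u))\in\operatorname{conv}\{y(u_a),y(u),y(u_c)\}.\tag{4}$$
Let $\ell$ be the affine function agreeing with $f$ at $t_{i-1}$ and $t_i$. By convexity, $f\le\ell$ on $I_i$ and $\varphi\ge\ell$ outside $I_i$. Hence the segment from $y(u_a)$ to $y(u_c)$ passes on or above $(u,f(u))$. The probe $y(u)$ lies on or vertically below that point. This proves (4).

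Now draw $u_i$ from $\mu$ conditioned on $I_i$, independently for $i=1,\dots,r$. By Ramsey's theorem, some three of the probes $y(u_i)$ form an independent set of $G$. We bound the probability of this for a fixed triple $a<i<c$.

Condition on $u_a$ and $u_c$, and suppose their probes are nonadjacent. The probes of the support points in $I_i$ lie on two lines. By Step 1, they split into at most $2\omega$ independent groups. Within one group, let $J$ be the set of $u$ whose probe is adjacent to neither $y(u_a)$ nor $y(u_c)$. Then $y(J)\cup\{y(u_a),y(u_c)\}$ is independent. By (4), its convex hull contains the points of the arc over $J$, so $\mu(J)\le\alpha$.

The fixed triple is therefore an independent set with probability at most $2\omega\alpha\cdot5r$. A union bound gives $1\le\binom r3\,10r\omega\alpha$, so $\alpha=\Omega(\omega^{-9})$.

**Step 3: arbitrary points.** For $w\in\Delta$, let $N(w)$ be the set of points of $\Delta$ not adjacent to $w$, including $w$ itself. We check the hypotheses of Matoušek–Valtr for $N(w)$.

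The convex hull property makes $N(w)$ star-shaped about $w$. So every point outside it starts a ray that stays outside it. Among any $\omega+1$ points of $N(w)$, two are nonadjacent. These two and $w$ form an independent set, so the segment between them lies in $N(w)$. Hence $N(w)$ is a union of $O(\omega^4)$ convex sets.

As $w$ ranges over a maximal clique, the sets $N(w)$ cover $\Delta$. Given a finitely supported probability measure $\mu$, we therefore find $w$ and a convex set $C\subseteq N(w)$ with $\mu(C)=\Omega(\omega^{-5})$. Let
$$P=\operatorname{conv}\big(\{w\}\cup(C\cap\operatorname{supp}\mu)\big).$$
Since $N(w)$ is star-shaped about $w$, it contains $P$.

For each $z\in C\cap\operatorname{supp}\mu$, choose $\bar z\in\partial P$ with $z\in[w,\bar z]$. Apply Step 2 to the image of $\mu(\cdot\mid C)$ under $z\mapsto\bar z$. It gives an independent set $I\subseteq\partial P$ of mass $\Omega(\omega^{-9})$ for that measure.

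The set $I\cup\{w\}$ is independent, and its convex hull contains every $z$ with $\bar z\in I$. This hull is an independent set of $\mu$-mass $\Omega(\omega^{-14})$. ∎

### C.2 The Packing Bound

Fix one sensor and write $F=T_s$. Put $\gamma=1/(3\sqrt{d+2})$.

**Lemma C.1.** *Let $\Delta\subseteq\mathcal Z$ be an open triangle with $\operatorname{diam}F(\Delta)\le D$, where $D>0$. Then $\Delta$ is covered by $d^{O(1)}$ closed segments in $\mathcal Z$ and $d^{O(1)}$ open triangles $\Delta'\subseteq\Delta$ with $\operatorname{diam}F(\Delta')\le(1-\gamma/2)D$.*

*Proof.* Join $z,z'\in\Delta$ if $\|F(z)-F(z')\|>(1-\gamma)D$. By (1), convex hulls of independent sets are independent.

**Cliques are small.** For a clique $z_1,\dots,z_n$, consider the symmetric matrix
$$M_{ij}=1-\|F(z_i)-F(z_j)\|^2/D^2.$$
It has rank at most $d+2$, unit diagonal, and off-diagonal entries in $[0,2\gamma]$. Cauchy–Schwarz on its eigenvalues gives
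$$n^2=(\operatorname{tr}M)^2\le(d+2)(n+4\gamma^2n^2)=(d+2)n+\tfrac49n^2.$$
Hence $n\le2(d+2)$.

**A convex cover.** Choose a maximal set $X\subset\Delta$ whose images are pairwise more than $\gamma D/4$ apart. By volume, $|X|\le(1+8/\gamma)^d$. Repeatedly apply Lemma 3.7 to the uniform measure on the remaining points of $X$, and remove the independent set it provides. This partitions $X$ into
$$K=O\big(d^{14}\log(2|X|)\big)=d^{O(1)}$$
independent classes.

Assign each $z\in\Delta$ to the class of a point of $X$ whose image is within $\gamma D/4$ of $F(z)$. Let $C_1,\dots,C_K$ be the convex hulls of the enlarged classes. They cover $\Delta$, and (1) gives $\operatorname{diam}F(C_j)\le(1-\gamma/2)D$.

**From convex sets to triangles.** Consider the family consisting of the closures $\overline{C_j}$ and the three sides of $\overline\Delta$. For each subfamily of at most three members with nonempty intersection, choose a common point. Replace $\overline{C_j}$ by the convex hull $P_j$ of the points chosen for subfamilies containing it. Keep the three sides unchanged.

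By Helly's theorem, the old and new families have the same nerve. The old union is $\overline\Delta$, so the new union is contractible by the nerve theorem. The new union also contains $\partial\Delta$. If it missed a point of $\Delta$, the loop $\partial\Delta$ could not be contracted in it. Hence the $P_j$ cover $\Delta$.

Each $P_j$ has $O(K^2)$ vertices. Triangulating them gives $O(K^3)$ open triangles and closed segments, where a point counts as a segment. An open triangle inside $\overline{C_j}$ lies inside $C_j$, because $C_j$ is convex. ∎

**Lemma C.2.** *Let $0<\rho\le R/2$. Any set of values of $F$ that are pairwise more than $\rho$ apart has size $2^{O(\sqrt d\log d\log(R/\rho))}$.*

*Proof.* Split $\mathcal Z$ into two open triangles and five segments. Apply Lemma C.1 recursively to the triangles, to depth $t=\lceil(2/\gamma)\ln(R/\rho)\rceil$. This covers $\mathcal Z$ by $d^{O(t)}$ segments and open triangles, and each final triangle has image diameter at most $\rho$.

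A final triangle contributes at most one of the separated values. By Lemma A.1, a segment contributes at most $1+2dR^2/\rho^2$. ∎

### C.3 Finding the Anchors

**Colours.** We colour each parameter when it is first queried. If its value under $T$ is within $\varepsilon/3$ of the value at an existing *centre*, it takes the colour of one such centre. Otherwise it becomes a centre with a new colour.

By Lemma C.2, the image of each sensor is covered by $2^{O(\sqrt d\log d\log(R/\varepsilon))}$ balls of radius $\varepsilon/9$. A product of two such balls has diameter less than $\varepsilon/3$, so it contains the value of at most one centre. The number of colours is therefore at most some
$$K=2^{O(\sqrt d\log d\log(R/\varepsilon))}.$$

A *colour hull* is the convex hull of the queried parameters of one colour. By (1), its image under $T$ has diameter at most $\sqrt2\cdot2\varepsilon/3<\varepsilon$. So the centres are $\varepsilon$-anchors once the colour hulls cover $\mathcal Z_b$. We achieve this with $O(K^3b^2)$ queries.

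**Searching a line.** Given collinear points $p_1,\dots,p_n$ in order, query $p_1$ and $p_n$. Let $U$ initially consist of the colour of $p_1$. While the colour of $p_n$ is not in $U$, find by binary search consecutive points whose colours are $c\in U$ and $c'\notin U$. Record this pair as a *junction of type $(c,c')$*, and add $c'$ to $U$. This takes $O(K\log 2n)$ queries in total.

The recorded types connect the colour of $p_1$ to that of $p_n$. So there is a walk along the line from $p_1$ to $p_n$, made of junction segments and segments inside colour hulls. Junction segments have queried endpoints and contain no other $p_i$. Hence every $p_i$ lies in a colour hull.

**Searching the square.** To *process* the column $\{u\}\times[0,1]$, search its points at spacing $2^{-2b-2}$. Also record its bottom point as a junction of type $(\bot,c)$ and its top point as one of type $(c',\top)$, where $c$ and $c'$ are their colours. There are $O(K^2)$ types in all.

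For each type, consider its leftmost and rightmost junctions in processed columns. Its *span* is the closed interval between their columns, and its *band* is their convex hull. Call a column $u$ *settled* if the types whose spans contain $u$, viewed as edges, connect $\bot$ to $\top$. Processed columns are settled, and settled columns stay settled.

A settled column is covered by the colour hulls and the bands. Indeed, the band of a type $(c,c')$ whose span contains $u$ meets the column in a segment from the hull of $c$ to the hull of $c'$. A type $(\bot,c)$ puts the bottom point in the hull of $c$, and similarly at the top. A path from $\bot$ to $\top$ thus gives a continuous walk from the bottom of the column to its top, inside hulls and bands.

First process the columns $0$ and $1$. Then perform $b$ rounds. In each round, process the midpoint of every gap between consecutive processed columns that contains an unsettled column. After round $j$, every such gap has length $2^{-j}$. So all columns of $\mathcal Z_b$ are settled at the end.

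If a gap contains an unsettled column, then some type recorded at its left end has its rightmost junction there. Otherwise the spans of all those types would cross the gap and settle it. So each round processes $O(K^2)$ columns, at $O(Kb)$ queries each. The total is $O(K^3b^2)$.

**Clearing the bands.** Each final band is convex and has area at most $2^{-2b-2}$. A nondegenerate triangle with vertices in $\mathcal Z_b$ has area at least $2^{-2b-1}$. So the points of $\mathcal Z_b$ in any one band are collinear, and one more line search puts them all in colour hulls. Over all bands this costs $O(K^3b)$ queries.

The colour hulls now cover $\mathcal Z_b$, which proves Theorem 3.6. ∎
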